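# MONOTONE SYSTEMS OF PARAMETRIC STRONG QUASI-EQUILIBRIUM PROBLEMS: WHEN EXISTENCE IMPLIES WELL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of parametric strong quasi-equilibrium problems in a Banach space $X$, with values in a finite dimensional ordered space $Z$. The parameter ranges over an open subset of $X^*$. The system is monotone with respect to a $Z$-valued bilinear coupling $b$, one of whose scalarizations is the duality pairing. We attach to $b$ a number $\kappa(b)$, which vanishes for all scalar problems. If $\kappa(b)>0$, then solvability for every parameter implies uniqueness, Levitin-Polyak well-posedness and local Hölder continuity of the solution. No compactness, convexity, continuity or strong monotonicity is needed. For bounded problems the result survives a small defect of monotonicity, and in this form the condition $\kappa(b)>0$ is also necessary. For linearly perturbed strong optimization problems, the same hypotheses force the solution map to be locally affine. For the complex pairing ordered by a sector, we find the best Hölder exponent for linearly perturbed monotone systems.

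*2020 Mathematics Subject Classification*: 49J40, 49K40, 90C33, 47H05.

*Key words and phrases*: Strong quasi-equilibrium problem, Levitin-Polyak well-posedness, Cone monotonicity, Hölder continuity, Conflict modulus.

## 1. INTRODUCTION

The equilibrium problem of Blum and Oettli [5] has several vector versions. The strong version asks that the values of a bifunction lie in an ordering cone, so that one point solves all scalarized problems at once. Well-posedness, in the sense of Tykhonov [17] or of Levitin and Polyak [13], asks that approximate solutions converge to the solution. A recurring aim of the theory is to deduce well-posedness from existence and uniqueness. Hu, Fang, Huang and Wong [9] pursued this aim for systems of equilibrium problems, and Peng and Wu [15] gave metric characterizations for systems of vector quasi-equilibrium problems. Existence theorems for strong problems can be found in [12] and its references.

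Chen and Liou [6] considered systems of parametric strong quasi-equilibrium problems (SPSQEP). Their Theorems 4.7–4.10 relate well-posedness to solvability at every parameter, assuming continuous data and a bounded approximating solution set. The proofs extract convergent subsequences from bounded sequences, so they need compactness. In infinite dimensions, existence and uniqueness do not imply well-posedness even for scalar convex problems (Example 4.5). Hölder estimates for exact solutions are usually derived from strong monotonicity or a comparable growth condition, as in Bianchi and Pini [4], Anh and Khanh [2], and Mordukhovich and Nghia [14]. For scalar monotone operators with no growth condition, Kenderov's theorem gives single-valuedness and norm continuity at generic interior points of the domain, in Asplund spaces (see [16]).

We show that strong problems have a source of well-posedness which scalar problems lack. Let the parameter $p\in X^*$ act through a bilinear map $b$ with values in a finite dimensional space ordered by a cone $C$. Assume that $b$ is a coupling in the sense of Definition 2.2, and put

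$$\kappa(b)=\inf_{\|v\|=1}\ \sup_{\|p\|\le1}\ d\big(b(p,v),\,C\cup(-C)\big).$$

Thus $\kappa(b)>0$ means that, for every displacement $v$, some parameter makes two criteria disagree about $v$ by a definite amount. We prove the following.

- If $\kappa(b)>0$, a monotone system is Levitin-Polyak well-posed on an open set of parameters if and only if it is solvable there (Theorem 4.2). Its approximating solution sets then have diameter $O(\delta^\alpha+\epsilon^{\alpha/(1+\alpha)})$, where $\alpha>0$ depends only on $\dim Z$ and $\|b\|/\kappa(b)$.
- If the approximating solution sets are locally bounded, this estimate needs only approximate solvability on a dense set. It also tolerates a small defect of monotonicity, which admits certain moving constraints (Theorem 4.1).
- The condition $\kappa(b)>0$ is necessary for the version with a defect, and in finite dimensions also for the version without one (Theorem 4.3).

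For linear perturbations we then show that the solution map of a strong optimization problem is affine on connected parameter sets (Theorem 5.1). We also show that $(1-\sin\vartheta)/(1+\sin\vartheta)$ is the best exponent for the complex pairing and a sector of half-angle $\vartheta$ (Theorem 5.2).

Solvability for all parameters is a substantial hypothesis for strong problems. It is, however, part of the definition of well-posedness in [6]. Theorem 4.4 describes what happens without it. The general exponent $\alpha$ comes from a limiting argument and is not explicit.

The closest precedent known to us is Kovalev's theory of $\delta$-monotone mappings [10] (see also [3, Section 3.11]). There the angle condition $\langle s(p)-s(q),p-q\rangle\ge\delta\|s(p)-s(q)\|\|p-q\|$ forces quasiconformal regularity in dimension at least two. Our hypothesis does not imply this condition and is used in arbitrary Banach spaces. One step of our proof is a form of the commutativity of the Cunningham algebra [7, 1], and Section 5 uses an iteration of Lax [11]. We prove both in the form needed.

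## 2. PRELIMINARIES

Let $I$ be a finite set and let $X_i$, $i\in I$, be real Banach spaces. Give $X=\prod_iX_i\neq\{0\}$ the maximum norm. Let $\Lambda$ be a nonempty open subset of $X^*$. Closed balls are denoted by $B(p,r)$, and $2^Y$ is the family of nonempty subsets of $Y$.

Let $Z$ be a finite dimensional real space, $C\subset Z$ a closed convex pointed cone, and $e\in\operatorname{int}C$. We write $z\le z'$ if $z'-z\in C$. Put

$$\Xi=\{\xi\in Z^*:\xi\ge0\text{ on }C,\ \xi(e)=1\},\qquad \|z\|=\max_{\xi\in\Xi}|\xi(z)|.$$

Then $-\|z\|e\le z\le\|z\|e$, and

$$d(z,C)=\max\{0,-\min_{\xi\in\Xi}\xi(z)\},\qquad z+d(z,C)e\in C.\tag{2.1}$$

Let $H_i\subseteq X_i$ and $K_i$ be nonempty sets, with products $H$ and $K$. Let $\Gamma_i:H\times\Lambda\to2^{H_i}$, $T_i:H\times\Lambda\to2^{K_i}$ and $F_i:H\times K\times H_i\to2^Z$. Write $\Gamma=\prod_i\Gamma_i$ and $T=\prod_iT_i$. For $p\in\Lambda$, the problem (SPSQEP) is to find $x\in H$ and $y\in T(x,p)$ such that $x\in\Gamma(x,p)$ and

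$$F_i(x,y,\omega_i)\subseteq C,\qquad\forall i\in I,\ \omega_i\in\Gamma_i(x,p).$$

This is the problem of [6] with a common constant cone, the additive term there being included in $F_i$. The set of such points $x$ is denoted by $S(p)$.

For $\epsilon>0$, let $S_\epsilon(p)$ be the set of $x\in H$ for which there is $y\in T(x,p)$ with

$$d(x_i,\Gamma_i(x,p))\le\epsilon,\qquad F_i(x,y,\omega_i)+\epsilon e\subseteq C,\qquad\forall i\in I,\ \omega_i\in\Gamma_i(x,p).$$

The approximating solution sets are

$$\Omega_p(\delta,\epsilon)=\bigcup_{q\in B(p,\delta)\cap\Lambda}S_\epsilon(q).$$

They increase with $\delta$ and $\epsilon$.

**Definition 2.1.** ([6]). Let $p^n\to p$ in $\Lambda$. A sequence $\{x^n\}$ is a corresponding *Levitin-Polyak (L-P) approximating solution sequence* if $x^n\in S_{\epsilon_n}(p^n)$ for some positive $\epsilon_n\to0$. The problem is *L-P well-posed* if, for every $p\in\Lambda$, the set $S(p)$ is a singleton and all such sequences converge to its element in norm.

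**Definition 2.2.** A *coupling* is a bounded bilinear map $b:X^*\times X\to Z$, weak\* continuous in its first variable, such that

$$\xi_0(b(p,x))=\langle p,x\rangle\quad\text{for some }\xi_0\in\Xi\text{ and all }p,x.\tag{2.2}$$

The number $\kappa(b)$ defined in the introduction is its *conflict modulus*.

For each $\xi\in\Xi$ we can write $\xi(b(p,x))=\langle p,A_\xi x\rangle$, where $A_\xi:X\to X$ is linear and $\|A_\xi\|\le\|b\|$. By (2.2), $\|b\|\ge1$.

**Definition 2.3.** Let $\eta\ge0$. The problem (SPSQEP) is *$(b,\eta)$-monotone* if there is $L\ge0$ with the following property. Let $0<\epsilon\le1$, $p,p'\in\Lambda$, $x,x'\in H$, $y\in T(x,p)$ and $y'\in T(x',p')$, where $d(x,\Gamma(x,p))\le\epsilon$ and $d(x',\Gamma(x',p'))\le\epsilon$. Then there are $\omega\in\Gamma(x,p)$, $\omega'\in\Gamma(x',p')$ and

$$z\in\sum_i\big(F_i(x,y,\omega_i)+F_i(x',y',\omega_i')\big)$$

such that

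$$z\le b(p-p',x-x')+\big(\eta\|p-p'\|\|x-x'\|+L\|p-p'\|^2+L\epsilon\big)e.$$

Put $L'=L+2|I|$. Adding the defining inclusions, we obtain for $x\in S_\epsilon(p)$, $x'\in S_\epsilon(p')$ and $0<\epsilon\le1$ that

$$b(p-p',x-x')+\big(\eta\|p-p'\|\|x-x'\|+L\|p-p'\|^2+L'\epsilon\big)e\in C.\tag{2.3}$$

We record three special cases.

(1) *Tilted monotone systems.* Let $G_i:H\times H_i\to2^Z$, and suppose that $\sum_i(G_i(x,x_i')+G_i(x',x_i))$ meets $-C$ for all $x,x'\in H$. Regard $X_i$ as a subspace of $X$. The problem is to find $x\in H$ with

$$G_i(x,\omega_i)-b(p,\omega_i-x_i)\subseteq C,\qquad\forall i\in I,\ \omega_i\in H_i.$$

Here $\Gamma_i\equiv H_i$ and $T_i(x,p)=\{p\}$. The choice $\omega=x'$, $\omega'=x$ shows that the problem is $(b,0)$-monotone with $L=0$.

(2) *Strong optimization.* In (1), let $|I|=1$ and $G(x,\omega)=\{f(\omega)-f(x)\}$, where $f:H\to Z$ is arbitrary. The problem is to find $x\in H$ with

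$$f(x)-b(p,x)\le f(\omega)-b(p,\omega),\qquad\forall\omega\in H.\tag{2.4}$$

(3) *Strong quasi-variational inequalities.* Let $|I|=1$ and let $\Lambda$ be bounded. Let $\Gamma(x,p)=D+\mu_1(x)+\mu_2(p)\subseteq H$, where $\mu_j$ is $\ell_j$-Lipschitz. Let $\Psi:H\to\mathcal L(X,Z)$ be bounded and $\ell$-Lipschitz, with

$$(\Psi(x)-\Psi(x'))\big(x-\mu_1(x)-x'+\mu_1(x')\big)\in C,\qquad\forall x,x'\in H.$$

Take $T(x,p)=\{p\}$ and $F(x,p,\omega)=\{\Psi(x)(\omega-x)-b(p,\omega-x)\}$. In the situation of Definition 2.3, put

$$v=x-x'-\mu_1(x)+\mu_1(x')-\mu_2(p)+\mu_2(p').$$

We can choose $\omega$ and $\omega'$ within $2\epsilon$ of $x-v$ and $x'+v$, respectively. Then $z=-(\Psi(x)-\Psi(x'))v+b(p-p',v)+O(\epsilon)$. Hence the problem is $(b,\eta)$-monotone with $\eta=\|b\|\ell_1+\ell\ell_2$.

We write $Q=[0,1]^m$ and $\|f\|_Q=\max_Q|f|$.

**Facts 2.4.** (i) The polynomials $\beta_k(t)=\binom nkt^k(1-t)^{n-k}$, $0\le k\le n$, satisfy

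$$\sum_k\beta_k=1,\qquad\sum_k\frac kn\beta_k=t,\qquad\sum_{k,l}\Big(\frac{k-l}n\Big)^2\beta_k\beta_l=\frac{2t(1-t)}n.$$

For a polynomial $f$ in $m$ variables, the Bernstein polynomials $f_n=\sum_{k_1,\dots,k_m} f(k/n)\prod_j\beta_{k_j}(t_j)$ have degrees bounded independently of $n$ and converge to $f$ uniformly on $Q$. Hence they converge coefficientwise.

(ii) ([16]). A lower semicontinuous convex function on a Banach space which is finite on a ball is bounded above near its centre.

(iii) (Gelfand's theorem; see [8]). If $t_1,\dots,t_m$ are positive contractions in a commutative unital $C^*$-algebra, then $\|f(t_1,\dots,t_m)\|\le\|f\|_Q$ for every polynomial $f$.

## 3. APPROXIMATING SOLUTION SETS OF (SPSQEP)

In this section we show that shrinking a ball of parameters by a fixed factor halves the diameter of the approximating solution set, up to small errors. If this failed, the widths of such sets would produce a nonzero seminorm with an additivity property. We first show that $\kappa(b)>0$ excludes such seminorms.

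We say that bounded operators $R_1,\dots,R_m$ on a Banach space $P$ *cover at* $\lambda\in\mathbb R^m$, with constant $N>0$, if every $u\in P$ can be written as

$$u=\sum_j(R_j-\lambda_j)u_j,\qquad\sum_j\|u_j\|\le N\|u\|.\tag{3.1}$$

The operators need not commute. We always put $R_0=\mathrm{Id}$.

**Lemma 3.1.** *Let $b$ be a coupling with $\kappa(b)>0$. Put $\gamma=\|b\|/\kappa(b)$ and $m=\lfloor(1+6\gamma)^{\dim Z}\rfloor$. There are $\xi_1,\dots,\xi_m\in\Xi$ such that the operators $R_j=A_{\xi_j}^*/(2\|b\|)$ on $X^*$ have norm at most $1/2$ and cover at every $\lambda\in[0,\infty)^m$ with constant $6\gamma$.*

*Proof.* The set $\Xi$ lies in the unit ball of $Z^*$. By the volume estimate it has a $1/(3\gamma)$-net $\xi_1,\dots,\xi_m$, repetitions being allowed. Put $A_j=A_{\xi_j}/(2\|b\|)$.

Let $\|v\|=1$. Choose $\|p\|\le1$ with $d(b(p,v),C\cup(-C))>2\kappa(b)/3$. By (2.1) and the choice of the net, there are $j,k$ with

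$$\langle p,A_jv\rangle\ge\frac1{6\gamma},\qquad\langle p,A_kv\rangle\le-\frac1{6\gamma}.$$

Let $\lambda\in[0,\infty)^m$. Using $j$ if $\langle p,v\rangle\le0$ and $k$ otherwise, we get $\max_l\|(A_l-\lambda_l)v\|\ge1/(6\gamma)$.

Consequently, for $u\in X^*$, the rule $((A_l-\lambda_l)v)_l\mapsto\langle u,v\rangle$ defines a functional of norm at most $6\gamma\|u\|$ on a subspace of $X^m$ with the maximum norm. A Hahn-Banach extension gives (3.1). ∎

**Lemma 3.2.** *Let $R_1,\dots,R_m$ cover at every $\lambda\in Q$, with constants that may depend on $\lambda$. Let $\Phi:\mathbb R[t_1,\dots,t_m]\to P^*$ be linear and bounded for $\|\cdot\|_Q$. If $\Phi(t_jf)=\Phi(f)\circ R_j$ for all $j$ and $f$, then $\Phi=0$.*

*Proof.* By density, $\Phi$ extends to all continuous functions on $Q$ with the same properties. Fix $\lambda\in Q$, with covering constant $N$, and let

$$U_\lambda=\{t\in Q:\max_j|t_j-\lambda_j|<1/(2N)\}.$$

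Let $a<\infty$ be the norm of $\Phi$ on the space of functions vanishing outside $U_\lambda$. For such a function $f$, (3.1) gives

$$|\Phi(f)u|=\Big|\sum_j\Phi\big((t_j-\lambda_j)f\big)u_j\Big|\le\frac a2\|f\|_Q\|u\|.$$

Thus $a\le a/2$, so $a=0$. A finite partition of unity subordinate to the sets $U_\lambda$ gives $\Phi=0$. ∎

**Lemma 3.3.** *Let $R_1,\dots,R_m$ have norm at most $1/2$ and cover at every $\lambda\in[0,\infty)^m$. Let $w\le\|\cdot\|$ be a seminorm on $P$ such that*

$$w(u+R_ju)=w(u)+w(R_ju),\qquad\forall u\in P,\ 1\le j\le m.$$

*Then $w=0$.*

*Proof.* Put $V_j=R_j(\mathrm{Id}+R_j)^{-1}$. These operators cover at every $\mu\in Q$. Indeed, if some $\mu_j=1$, then $V_j-\mu_j$ is invertible. Otherwise we use

$$V_j-\mu_j=(1-\mu_j)\Big(R_j-\frac{\mu_j}{1-\mu_j}\Big)(\mathrm{Id}+R_j)^{-1}.$$

Let $\mathcal D$ be the set of linear maps $V$ such that $w(Vu)+w(u-Vu)=w(u)$ for all $u$. It contains $\mathrm{Id}$ and every $V_j$, and it is closed under $V\mapsto\mathrm{Id}-V$. It is also closed under products, since for $V,V'\in\mathcal D$,

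$$w(u)\le w(VV'u)+w(u-VV'u)\le w(VV'u)+w(V'u-VV'u)+w(u-V'u)=w(u).$$

Fix $u$, and choose a linear functional $\varphi$ with $|\varphi|\le w$ and $\varphi(u)=w(u)$. For $V\in\mathcal D$, the inequalities $\varphi(Vu)\le w(Vu)$ and $\varphi(u-Vu)\le w(u-Vu)$ add up to an equality. Hence

$$\varphi(Vu)=w(Vu)\ge0\tag{3.2}$$

for every nonnegative multiple $V$ of an element of $\mathcal D$.

Let $V,V'\in\mathcal D$ and $E_k=\beta_k(V)$. By Facts 2.4(i),

$$VV'-V'V=\sum_{k,l}\frac{k-l}nE_kV'E_l.$$

Applying (3.2) to $E_kV'E_l$ and $E_k(\mathrm{Id}-V')E_l$ gives $w(E_kV'E_lu)\le\varphi(E_kE_lu)$. The numbers $\varphi(E_kE_lu)$ are nonnegative and sum to $w(u)$. By the Cauchy-Schwarz inequality,

$$w(VV'u-V'Vu)\le w(u)^{1/2}\Big(\frac2n\varphi\big(V(\mathrm{Id}-V)u\big)\Big)^{1/2}\le\sqrt{2/n}\;w(u).$$

Letting $n\to\infty$, we see that the $V_j$ induce commuting contractions of the normed space $P/\ker w$.

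For a polynomial $f$, write $f(\mathbf V)$ for its value at these contractions. By (3.2), its Bernstein polynomials satisfy

$$w(f_n(\mathbf V)u)\le\|f\|_Q\sum_{k_1,\dots,k_m}\varphi\Big(\prod_j\beta_{k_j}(V_j)u\Big)=\|f\|_Q\,w(u).$$

Coefficientwise convergence gives $w(f(\mathbf V)u)\le\|f\|_Qw(u)$, and this holds for every $u$.

Now let $\psi$ be any linear functional with $|\psi|\le w$. The map $\Phi(f)=\psi\circ f(\mathbf V)$ satisfies the hypotheses of Lemma 3.2 for $V_1,\dots,V_m$. Thus $\psi=\Phi(1)=0$. By the Hahn-Banach theorem, $w=0$. ∎

**Lemma 3.4.** *For all $m$ and $N$ there is $\theta=\theta(m,N)\in(0,1/4]$ with the following property. Let $R_1,\dots,R_m$ be operators of norm at most $1/2$ on a Banach space $P$ which cover at every $\lambda\in[0,\infty)^m$ with constant $N$. Let $G\subseteq B(0,1)\times P^*$ satisfy:*

(i) *$\|x-y\|\le1$ and $\langle R_j(p-q),x-y\rangle\ge-\theta$ for all $(p,x),(q,y)\in G$ and $0\le j\le m$;*

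(ii) *for every $u\in B(0,1)$ there is $(p,x)\in G$ with $\|p-u\|\le\theta$.*

*Then $\|x-y\|\le1/2$ whenever $(p,x),(q,y)\in G$ and $\|p\|,\|q\|\le\theta$.*

*Proof.* Suppose not. Then there are counterexamples $P_n,R_{j,n},G_n$ with $\theta_n\to0$. For $t\ge\theta_n$ define

$$w_{n,t}(u)=\sup\{\langle u,x-y\rangle:(p,x),(q,y)\in G_n,\ \|p\|,\|q\|\le t\}.$$

These are seminorms on $P_n$, bounded by the norm and nondecreasing in $t$. There are unit vectors $v_n$ with $w_{n,\theta_n}(v_n)>1/2$.

Let $\theta_n\le r\le t\le1$ and $\|u\|\le1$. By (ii), choose $(p_\pm,x_\pm)\in G_n$ with $\|p_\pm\mp tu\|\le\theta_n$. If $(q,y)\in G_n$ and $\|q\|\le r$, then $p_\pm-q$ is within $2r$ of $\pm tu$. So (i) gives

$$\pm t\langle R_{j,n}u,x_\pm-y\rangle\ge-3r.$$

Therefore

$$w_{n,r}(R_{j,n}u)\le\langle R_{j,n}u,x_+-x_-\rangle+6r/t,\qquad0\le j\le m.$$

The same points $x_\pm$ serve for all $j$; this is where strong solutions enter. Add the inequalities for $0$ and $j$. Since $\|p_\pm\|\le2t$,

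$$w_{n,r}(u)+w_{n,r}(R_{j,n}u)\le w_{n,2t}(u+R_{j,n}u)+12r/t.\tag{3.3}$$

Let $P$ be the Banach space of bounded sequences $(u_n)$ with $u_n\in P_n$, and let $R_j$ act coordinatewise. These operators have norm at most $1/2$ and cover at every $\lambda\in[0,\infty)^m$ with constant $mN$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$w((u_n))=\lim_{t\downarrow0}\ \lim_{n,\mathcal U}w_{n,t}(u_n).$$

This is a seminorm bounded by the norm, and $w((v_n))\ge1/2$.

In (3.3), take the limit along $\mathcal U$, then let $r\downarrow0$, and finally let $t\downarrow0$. We obtain $w(u)+w(R_ju)\le w(u+R_ju)$ on the unit ball, hence on $P$. The reverse inequality is the triangle inequality. Lemma 3.3 gives $w=0$, a contradiction. ∎

From now on, whenever $\kappa(b)>0$, we take $m,\gamma,\xi_j,R_j$ from Lemma 3.1 and put

$$\theta=\theta(m,6\gamma),\qquad\eta_0=\frac\theta2,\qquad\alpha=\frac{\log2}{\log(1/\theta)}.$$

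These three numbers depend only on $\dim Z$ and $\|b\|/\kappa(b)$.

**Theorem 3.5.** *Let $b$ be a coupling with $\kappa(b)>0$, and let (SPSQEP) be $(b,\eta_0)$-monotone. Let $B(p,r)\subseteq\Lambda$ and $0<\epsilon\le1$, and suppose that $\Omega_p(r,\epsilon)$ is bounded. Assume that every point of $B(p,r)$ is within $\theta r$ of some $q\in B(p,r)$ with $S_\epsilon(q)\ne\emptyset$. Then, with $c=(4L+L')/(2\theta)$,*

$$\operatorname{diam}\Omega_p(\theta r,\epsilon)\le\frac12\operatorname{diam}\Omega_p(r,\epsilon)+c\Big(r+\frac\epsilon r\Big).\tag{3.4}$$

*Proof.* Put $d=\operatorname{diam}\Omega_p(r,\epsilon)$ and $D=d+(4Lr+L'\epsilon/r)/\theta$. Take $P=X^*$, regard $X$ as a subspace of $P^*$, and let

$$G=\{((q-p)/r,\ x/D):q\in B(p,r),\ x\in S_\epsilon(q)\}.$$

For parameters in $B(p,r)$, the coefficient of $e$ in (2.3) is at most $2\eta_0rd+4Lr^2+L'\epsilon=\theta rD$. Apply $\xi_0,\dots,\xi_m$ to (2.3). Since $2\|b\|\ge1$, we get condition (i) of Lemma 3.4. Condition (ii) is assumed. Hence $\operatorname{diam}\Omega_p(\theta r,\epsilon)\le D/2$, which implies (3.4). ∎

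## 4. LEVITIN-POLYAK WELL-POSEDNESS FOR (SPSQEP)

We now iterate (3.4) and show that the condition on $b$ cannot be weakened. In Theorems 4.1–4.4, $b$ is a coupling.

**Theorem 4.1.** *Let $\kappa(b)>0$ and let (SPSQEP) be $(b,\eta_0)$-monotone. Assume that:*

(a) *for every $\epsilon>0$, the set $\{q\in\Lambda:S_\epsilon(q)\ne\emptyset\}$ is dense in $\Lambda$;*

(b) *for every $p\in\Lambda$, the set $\Omega_p(\delta,\epsilon)$ is bounded for some $\delta,\epsilon>0$.*

*Then the following hold.*

(i) *Every point of $\Lambda$ has a neighbourhood $U$ and constants $M,\rho>0$ such that*

$$\operatorname{diam}\Omega_p(\delta,\epsilon)\le M\big(\delta^\alpha+\epsilon^{\alpha/(1+\alpha)}\big),\qquad p\in U,\ 0<\delta,\epsilon\le\rho.$$

(ii) *There is a locally $\alpha$-Hölder map $s:\Lambda\to X$ such that every L-P approximating solution sequence corresponding to $p^n\to p$ converges to $s(p)$. In particular, $S(p)\subseteq\{s(p)\}$.*

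(iii) *(SPSQEP) is L-P well-posed if and only if $S(p)\neq\emptyset$ for all $p\in\Lambda$. This is the case whenever limits of convergent L-P approximating solution sequences are solutions.*

*Proof.* (i) Fix $p_0\in\Lambda$. Choose $r_0>0$ and $0<\epsilon_0\le1$ such that $B(p_0,2r_0)\subseteq\Lambda$ and $\Omega_{p_0}(2r_0,\epsilon_0)$ has finite diameter $D$. Let $p\in B(p_0,r_0)$ and $0<\epsilon\le\epsilon_0$. Put $r_k=\theta^kr_0$ and $d_k=\operatorname{diam}\Omega_p(r_k,\epsilon)$.

By (a), Theorem 3.5 applies at every radius $r_k$. Since $\theta\le1/4$,

$$d_k\le2^{-k}D+c\sum_{j<k}2^{j+1-k}\Big(r_j+\frac\epsilon{r_j}\Big)\le2^{-k}(D+4cr_0)+\frac{2c\epsilon}{r_k}.$$

If $r_{k+1}<r\le r_k$, then $2^{-k}\le2(r/r_0)^\alpha$. Thus

$$\operatorname{diam}\Omega_p(r,\epsilon)\le M_1(r^\alpha+\epsilon/r),\qquad0<r\le r_0,$$

with $M_1$ independent of $p,r,\epsilon$. Now take $r=\max\{\delta,\epsilon^{1/(1+\alpha)}\}$.

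(ii) The sets $\Omega_p(\delta,\epsilon)$ are nonempty by (a). They decrease as $\delta,\epsilon\downarrow0$, and their diameters tend to zero. Since $X$ is complete, their closures have exactly one common point $s(p)$. Every L-P approximating solution sequence eventually lies in each of these sets, so it converges to $s(p)$.

If $\|q-p\|<\delta$, then $s(q)$ lies in the closure of $\Omega_p(\delta,\epsilon)$ for every $\epsilon>0$. So (i) gives $\|s(p)-s(q)\|\le M\|p-q\|^\alpha$ locally.

(iii) The equivalence follows from (ii). By (a), L-P approximating solution sequences exist for each $p$, and they converge to $s(p)$. This gives the last assertion. ∎

When there is no defect, boundedness is automatic.

**Theorem 4.2.** *Let $\kappa(b)>0$ and let (SPSQEP) be $(b,0)$-monotone; for instance, let it be a tilted monotone system. Then it is L-P well-posed if and only if $S(p)\neq\emptyset$ for every $p\in\Lambda$. In that case conclusions (i) and (ii) of Theorem 4.1 hold.*

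*Proof.* Necessity is part of the definition. For sufficiency we verify condition (b) of Theorem 4.1 by the usual local boundedness argument for monotone operators (see [16]).

Let $B(p,r)\subseteq\Lambda$ and define

$$g(u)=\sup\{\langle p+u-q,x\rangle:q\in B(p,r),\ x\in S_1(q)\},\qquad u\in X^*.$$

This function is convex and lower semicontinuous. For $\|u\|\le r$, choose $x_u\in S(p+u)$. Applying $\xi_0$ to (2.3) gives

$$g(u)\le2r\|x_u\|+4Lr^2+L'<\infty.$$

By Facts 2.4(ii), $g\le N$ on $B(0,2\rho)$ for some $N$ and some $0<\rho\le r/2$. Let $q\in B(p,\rho)$, $x\in S_1(q)$ and $\|h\|\le\rho$. Then $\langle h,x\rangle\le g(q-p+h)\le N$. Hence $\Omega_p(\rho,1)$ is bounded. ∎

The next theorem gives the converse.

**Theorem 4.3.** *The following are equivalent:*

(i) *$\kappa(b)>0$;*

(ii) *for some $\eta>0$, every $(b,\eta)$-monotone problem on $X$ with $H$ bounded which is solvable for all its parameters is L-P well-posed;*

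(iii) *for some $\eta>0$, every such problem has a unique solution for each parameter.*

*If $\dim X<\infty$, they are also equivalent to:*

(iv) *every tilted monotone system on $X$ which is solvable for all its parameters has a unique solution for each parameter.*

*Proof.* Theorems 4.1 and 4.2 give (i)⇒(ii) and (i)⇒(iv), and (ii)⇒(iii) is immediate.

Suppose that $\kappa(b)=0$. Choose a unit vector $v$ for which

$$\tau=\sup_{\|p\|\le1}d(b(p,v),C\cup(-C))$$

is less than $1/2$. We can make $\tau$ arbitrarily small, and we can take $\tau=0$ if $\dim X<\infty$. Choose $p_0$ with $\|p_0\|=\langle p_0,v\rangle=1$. By (2.1) and (2.2), $d(b(p_0,v),-C)\ge1$. Hence $z_0=b(p_0,v)+\tau e$ belongs to $C$.

Let $\langle q,v\rangle=0$, $\|q\|\le1$ and $2\tau<t\le1$. The vector $b(q-tp_0,v)$ is within $2\tau$ of $C\cup(-C)$. By (2.2), its distance from $C$ is at least $t$. So it is within $2\tau$ of $-C$, and

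$$\xi(b(q,v))\le2\tau+t\|b\|,\qquad\forall\xi\in\Xi.$$

Letting $t\downarrow2\tau$ and using $\pm q$, we get $\|b(q,v)\|\le4\tau\|b\|$. Decomposing an arbitrary $p$ as $\langle p,v\rangle p_0+(p-\langle p,v\rangle p_0)$ now gives

$$\|b(p,v)-\langle p,v\rangle z_0\|\le9\tau\|b\|\|p\|.\tag{4.1}$$

Take $|I|=1$, $\Lambda=X^*$, $H=\Gamma(x,p)=[0,v]$, $T(x,p)=\{p\}$ and

$$F(x,p,\omega)=\{-\langle p,\omega-x\rangle z_0\}.$$

By (4.1), this problem is $(b,9\tau\|b\|)$-monotone. For each $p$, one endpoint of $H$ solves it, while $S(0)=H$. So (iii) fails. If $\tau=0$, it is a tilted monotone system with $G\equiv\{0\}$, so (iv) fails. ∎

Without any solvability assumption, nonuniqueness at one parameter forces nonexistence nearby at every small scale.

**Theorem 4.4.** *Let $\kappa(b)>0$ and let (SPSQEP) be $(b,\eta_0)$-monotone. Suppose that $S(p)$ contains two points and that $\Omega_p(\delta,\epsilon)$ is bounded for some $\delta,\epsilon>0$. Then there is $\sigma>0$ such that, for all small $r>0$, the ball $B(p,r)$ contains a ball of radius $\theta r/2$ on which $S_{\sigma r}$ is empty.*

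*Proof.* Put $d=\inf_{\delta,\epsilon>0}\operatorname{diam}\Omega_p(\delta,\epsilon)\in(0,\infty)$ and $\sigma=d/(4c)$. With $\epsilon=\sigma r$, the left side of (3.4) is at least $d$, while the right side tends to $3d/4$ as $r\downarrow0$. So the density hypothesis of Theorem 3.5 fails for all small $r$.

Thus $S_{\sigma r}$ is empty on $B(q,\theta r)\cap B(p,r)$ for some $q\in B(p,r)$. This intersection contains the ball with centre $q+\frac\theta2(p-q)$ and radius $\theta r/2$. ∎

**Example 4.5.** For scalar problems $C\cup(-C)=\mathbb R$, so $\kappa(b)=0$. In (2.4), let $H$ be the closed unit ball of $\ell^2$ and $f(x)=\sum_nx_n^2/n$. By weak compactness and strict convexity, there is exactly one solution for every $p$. At $p=0$, the unit coordinate vectors form an approximating solution sequence with no convergent subsequence. Keeping $p=0$ fixed shows that [6, Theorem 4.7] needs an additional hypothesis in infinite dimensions.

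**Example 4.6.** (a) Let $X=\mathbb R^n$ with $n\ge2$, $C=\mathbb R^3_+$, $e=(1,1,1)$ and

$$b(p,x)=(\langle p,x\rangle,\langle p,A_1x\rangle,\langle p,A_2x\rangle).$$

By (4.1), $\kappa(b)=0$ exactly when $A_1$ and $A_2$ have a common eigenvector with nonnegative eigenvalues. Hence $\kappa(b)>0$ for an open dense set of pairs $(A_1,A_2)$.

(b) Let $X=\mathbb R^n$ with $n\ge2$, let $C$ be the cone of positive semidefinite symmetric matrices, and let $e=\mathrm{Id}/n$. Then $b(p,x)=\frac12(px^{\mathsf T}+xp^{\mathsf T})$ is a coupling, with $\xi_0$ the trace. The matrix $b(p,v)$ is indefinite when $p$ and $v$ are independent, so $\kappa(b)>0$. For $H=X$ and $f(x)=\frac12xx^{\mathsf T}$, problem (2.4) has the solution $x=p$.

(c) Let $X$ be any nonzero complex Banach space, and identify its complex and real duals by $p\mapsto\operatorname{Re}p$. Let $Z=\mathbb C$, $e=1$ and $C=\{z:|\operatorname{Im}z|\le\tan\vartheta\operatorname{Re}z\}$, where $0<\vartheta<\pi/2$. Then $b(p,x)=p(x)$ is a coupling. Since

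$$d(z,C\cup(-C))=\max\{0,\ \cot\vartheta\,|\operatorname{Im}z|-|\operatorname{Re}z|\},$$

we have $\kappa(b)=\cot\vartheta$.

The next example shows that the normalization (2.2) cannot simply be dropped.

**Example 4.7.** Let $X$ and $Z$ be the spaces of symmetric tensors on $\mathbb R^3$ of orders three and two. Let $\pi:X^*\to\mathbb R^3$ be a linear surjection, and put

$$b(p,x)=x(\pi p,\cdot,\cdot),\qquad C=\{z\succeq0:\lambda_{\max}(z)\le\tfrac34\operatorname{tr}z\},\qquad e=\mathrm{Id}.$$

A subspace contained in $C\cup(-C)$ has dimension at most one. If $v\ne0$ and the range of $b(\cdot,v)$ is a line, the symmetry of $v$ forces this line to be spanned by a matrix of rank one. No such matrix lies in $C\cup(-C)$. By compactness, $\kappa(b)>0$.

Let $g$ be a standard Gaussian vector in $\mathbb R^3$ and let $s(p)=\mathbb E[\operatorname{sgn}\langle\pi p,g\rangle\,g^{\otimes3}]$. Then

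$$b(p-q,s(p)-s(q))=\mathbb E[w(g)\,g\otimes g],$$

where $w\ge0$ is positively homogeneous of degree one and depends only on $\langle\pi p,g\rangle$ and $\langle\pi q,g\rangle$. This matrix is positive semidefinite and has trace $4\mathbb Ew$. A unit vector orthogonal to $\pi p$ and $\pi q$ is an eigenvector with eigenvalue $\mathbb Ew$. So the matrix lies in $C$.

Let $\Lambda$ be the open unit ball, $H=s(\Lambda)$, $\Gamma(x,p)=\{s(p)\}$ and $F\equiv\{0\}$. This problem is $(b,0)$-monotone and always solvable. It is not L-P well-posed, because $s$ is discontinuous at $0$.

## 5. OPTIMIZATION PROBLEMS AND SECTORIAL PROBLEMS

In this section we determine the regularity of the solution map exactly in two cases.

**Theorem 5.1.** *Let $b$ be a coupling with $\kappa(b)>0$, and let $\Lambda$ be connected. Let $H\subseteq X$ and $f:H\to Z$ be arbitrary. If (2.4) is solvable for every $p\in\Lambda$, then its solution $s(p)$ is unique, and $s$ is the restriction of a continuous affine map.*

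*Proof.* By Theorem 4.2, $s$ is single-valued and continuous. For $0\le j\le m$, the function $p\mapsto\max_{\omega\in H}\xi_j(b(p,\omega)-f(\omega))$ is convex on balls in $\Lambda$, and the maximum is attained at $s(p)$. After multiplication by a positive constant, it has the continuous subgradient $u\mapsto\langle R_ju,s(p)\rangle$. We thus obtain locally convex $C^1$ functions $h_j$ with

$$\partial_uh_j=\langle R_ju,s\rangle,\qquad0\le j\le m.\tag{5.1}$$

Take a ball of radius $2\rho$ in $\Lambda$ on which $s$ is bounded. Translate the variable in (5.1) so that its centre is $0$. Fix $\|v\|\le\rho$ and put

$$x=s(v)+s(-v)-2s(0).$$

We shall prove that $x=0$.

*Smoothing.* Convolve $s$ and the $h_j$ with a smooth probability density of small support on a finite dimensional subspace $E\subseteq X^*$. Denote the smoothed map by $\tilde s$. It tends to $s$ pointwise as the support shrinks. At any point of $B(0,\rho)$, define for vectors in $E$

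$$\sigma(u_1,u_2)=\partial_{u_2}\langle u_1,\tilde s\rangle,\qquad\tau(u_1,u_2,u_3)=\partial_{u_3}\partial_{u_2}\langle u_1,\tilde s\rangle.$$

By (5.1), these forms are symmetric, and so are $\sigma(R_j\cdot,\cdot)$ and $\tau(R_j\cdot,\cdot,\cdot)$. Therefore $R_j$ may be moved from one argument to any other, as long as all vectors involved lie in $E$. Convexity gives $\sigma(R_ju,u)\ge0$ for $0\le j\le m$. Each computation below involves finitely many vectors, and we choose $E$ to contain them.

Let $\mathcal A$ be the free unital complex $*$-algebra on self-adjoint generators $t_1,\dots,t_m$, and put $t_0=1$. Let $\mathcal J$ be its commutator ideal. For $a\in\mathcal A$, define $\langle a(R)u,x\rangle$ by substituting $R_j$ for $t_j$ and extending complex linearly. Let $\|a\|_*$ be the supremum of the norms of $a$ evaluated at $m$-tuples of positive contractions on Hilbert spaces.

*Step 1: commutators annihilate $x$.* We have

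$$\tau(R_jR_ku_1,u_2,u_3)=\tau(u_1,R_ju_2,R_ku_3)=\tau(R_kR_ju_1,u_2,u_3).$$

Factors to the left of a commutator can be moved to the second argument. Hence $\tau(a(R)u,v,v)=0$ for $a\in\mathcal J$. Integrating along $[-v,v]$ and removing the smoothing gives

$$\langle a(R)u,x\rangle=0,\qquad a\in\mathcal J,\ u\in X^*.\tag{5.2}$$

*Step 2: a positive functional.* For $p,q\in B(0,\rho)$ put

$$\varphi_{p,q}(a)=\langle a(R)(p-q),s(p)-s(q)\rangle.$$

This is a limit of averages of $\sigma(a(R)(p-q),p-q)$ over $[q,p]$. Hence $\varphi_{p,q}(a^*t_ja)\ge0$ for $0\le j\le m$. Also, $\varphi_{p,q}$ is bounded on the set of words, because $\|R_j\|\le1$.

Consider the semi-inner product $\varphi_{p,q}(a_2^*a_1)$ on $\mathcal A$, with seminorm $|\cdot|$. Left multiplication by $t_j$ is symmetric and positive. As in [11], repeated use of the Cauchy-Schwarz inequality gives

$$|t_ja|\le|t_j^{2^n}a|^{2^{-n}}\,|a|^{1-2^{-n}}.$$

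The numbers $|t_j^{2^n}a|$ are bounded in $n$, so $|t_ja|\le|a|$. Thus the $t_j$ act as positive contractions on the associated Hilbert space, and

$$|\varphi_{p,q}(a)|\le\|a\|_*\,\varphi_{p,q}(1)\le N\|a\|_*,\tag{5.3}$$

with $N$ independent of $p,q\in B(0,\rho)$.

*Step 3: localization.* For $\|u\|\le\rho$, direct expansion gives

$$\langle a(R)u,x\rangle=2\varphi_{u,0}(a)-\varphi_{u,v}(a)-\varphi_{u,-v}(a)+\tfrac12\varphi_{v,-v}(a).$$

By (5.2) and (5.3), it follows that for all $u\in X^*$,

$$|\langle a(R)u,x\rangle|\le\frac{5N}\rho\,\|u\|\inf_{a'\in\mathcal J}\|a+a'\|_*.$$

The separated completion of $(\mathcal A,\|\cdot\|_*)$ is a $C^*$-algebra. Its quotient by the closure of $\mathcal J$ is commutative. By Facts 2.4(iii), the infimum is therefore at most $\|\bar a\|_Q$, where $\bar a$ is the commutative polynomial determined by $a$.

For $a$ with real coefficients, put $\Phi(\bar a)u=\langle a(R)u,x\rangle$. This is well defined by (5.2), and it is bounded for $\|\cdot\|_Q$. Representing $t_j\bar a$ by $at_j$ shows that $\Phi(t_j\bar a)=\Phi(\bar a)\circ R_j$. Lemma 3.2 gives $\Phi(1)=0$, that is, $x=0$.

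So $s$ is continuous and locally midpoint affine, hence locally affine. Since $\Lambda$ is connected, the theorem follows. ∎

For equilibrium problems without an objective function, Hölder continuity cannot in general be improved to Lipschitz continuity. For $X=\mathbb C$, the next result follows from the planar theory of $\delta$-monotone mappings [10, 3]. The point is that the same exponent holds in every complex Banach space.

**Theorem 5.2.** *Let $X$, $C$ and $b$ be as in Example 4.6(c). If a tilted monotone system is solvable for every $p\in\Lambda$, then its solution map is locally Hölder continuous with exponent*

$$\nu=\frac{1-\sin\vartheta}{1+\sin\vartheta}.$$

*This exponent is best possible, already for $X=\mathbb C$.*

*Proof.* By Theorem 4.2 and (2.3), the solution map $s$ is continuous and

$$(p-q)(s(p)-s(q))\in C.\tag{5.4}$$

We first prove a planar estimate. Let $g$ be continuous on the disc $|\zeta|\le2$, and suppose that $(g(\zeta)-g(\zeta'))\overline{(\zeta-\zeta')}\in C$ for all $\zeta,\zeta'$. We claim that

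$$|g(\zeta)-g(0)|\le c_\vartheta\,|\zeta|^\nu\sup|g|,\qquad|\zeta|\le1/4.\tag{5.5}$$

The hypothesis is preserved by convolution, so we may assume that $g$ is smooth near the closed unit disc. We may also assume that $g(0)=0$. Differentiation gives $g_\zeta+g_{\bar\zeta}e^{-2it}\in C$ for all $t$. Hence $|g_{\bar\zeta}|\le\sin\vartheta\operatorname{Re}g_\zeta$. Put

$$J(\rho)=\operatorname{Re}\int_0^{2\pi}g(\rho e^{it})e^{-it}\,dt.$$

Differentiation and integration by parts give, respectively,

$$J'(\rho)=\operatorname{Re}\int_0^{2\pi}(g_\zeta+g_{\bar\zeta}e^{-2it})\,dt,\qquad\frac{J(\rho)}\rho=\operatorname{Re}\int_0^{2\pi}(g_\zeta-g_{\bar\zeta}e^{-2it})\,dt.$$

Thus $\rho J'\ge\nu J$, so $J(\rho)\le\rho^\nu J(1)$ for $\rho\le1$. Since $g(\rho e^{it})e^{-it}\in C$,

$$\int_0^{2\pi}|g(\rho e^{it})|\,dt\le\frac{\rho^\nu J(1)}{\cos\vartheta}.$$

Let $|\zeta|=\rho/4$ with $g(\zeta)\ne0$, and let $\zeta'=\rho e^{it}$ with $|t-\arg g(\zeta)|\le\pi/3$. Then

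$$\frac\rho4|g(\zeta)|\le\operatorname{Re}\big(g(\zeta)\overline{(\zeta'-\zeta)}\big)\le\operatorname{Re}\big(g(\zeta')\overline{(\zeta'-\zeta)}\big)\le\frac{5\rho}4|g(\zeta')|.$$

Integration over this arc proves (5.5).

Now let $s$ be bounded on $B(p,2r)\subseteq\Lambda$, and write $x(u)=s(p+u)-s(p)$. For $\|u\|\le r$, (5.4) allows us to apply (5.5) to $g(\zeta)=\overline{u(x(\zeta u))}$. We get

$$|u(x(tu))|\le Mt^\nu,\qquad\|u\|\le r,\ 0<t\le1/4.$$

Put $d(t)=\sup_{\|u\|\le r}\|x(tu)\|$. For $\|u\|\le r$ and $\|v\|\le r/2$, the real part of (5.4) gives

$$\operatorname{Re}u(x(tv))\le\operatorname{Re}\big[u(x(tu))+v(x(tv))-v(x(tu))\big]\le2Mt^\nu+\frac r2d(t).$$

Hence $d(t/2)\le\frac12d(t)+2Mt^\nu/r$. Since $\nu<1$, iteration gives $d(t)\le M't^\nu$. The constant $M'$ depends only on $\vartheta$, $r$ and the bound for $s$, so it is locally uniform in $p$.

For sharpness, identify $p\in\mathbb C$ with the functional $x\mapsto\bar px$, and let $s(p)=|p|^{\nu-1}p$ with $s(0)=0$. Away from $0$,

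$$s_p>0,\qquad\frac{|s_{\bar p}|}{s_p}=\frac{1-\nu}{1+\nu}=\sin\vartheta.$$

Integration along segments and continuity give $\overline{(p-q)}(s(p)-s(q))\in C$. Therefore $G(x,\omega)=\{\overline{s^{-1}(x)}\,(\omega-x)\}$ defines a tilted monotone system on $H=\mathbb C$. Its solution map is $s$, which has no Hölder exponent larger than $\nu$ at $0$. ∎

## REFERENCES

1. E. M. Alfsen and E. G. Effros, Structure in real Banach spaces I, II, *Ann. of Math.*, **96** (1972), 98-173.
2. L. Q. Anh and P. Q. Khanh, On the Hölder continuity of solutions to parametric multivalued vector equilibrium problems, *J. Math. Anal. Appl.*, **321** (2006), 308-315.
3. K. Astala, T. Iwaniec and G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, Princeton, 2009.
4. M. Bianchi and R. Pini, A note on stability for parametric equilibrium problems, *Oper. Res. Lett.*, **31** (2003), 445-450.
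5. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Stud.*, **63** (1994), 123-145.
6. J. W. Chen and Y. C. Liou, Systems of parametric strong quasi-equilibrium problems: existence and well-posedness aspects, *Taiwanese J. Math.*, **18** (2014), 337-355.
7. F. Cunningham, Jr., L-structure in L-spaces, *Trans. Amer. Math. Soc.*, **95** (1960), 274-299.
8. K. R. Davidson, *C\*-Algebras by Example*, American Mathematical Society, Providence, 1996.
9. R. Hu, Y. P. Fang, N. J. Huang and M. M. Wong, Well-posedness of systems of equilibrium problems, *Taiwanese J. Math.*, **14** (2010), 2435-2446.
10. L. V. Kovalev, Quasiconformal geometry of monotone mappings, *J. Lond. Math. Soc. (2)*, **75** (2007), 391-408.
11. P. D. Lax, Symmetrizable linear transformations, *Comm. Pure Appl. Math.*, **7** (1954), 633-647.
12. S. László, Vector equilibrium problems on dense sets, arXiv:1502.00174.
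13. E. S. Levitin and B. T. Polyak, Convergence of minimizing sequences in conditional extremum problems, *Soviet Math. Dokl.*, **7** (1966), 764-767.
14. B. S. Mordukhovich and T. T. A. Nghia, Local strong maximal monotonicity and full stability for parametric variational systems, arXiv:1409.2018.
15. J. W. Peng and S. Y. Wu, The generalized Tykhonov well-posedness for system of vector quasi-equilibrium problems, *Optim. Lett.*, **4** (2010), 501-512.
16. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.
17. A. N. Tykhonov, On the stability of the functional optimization problem, *USSR J. Comput. Math. Math. Phys.*, **6** (1966), 631-634.
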